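# How Large Must the Subsample Be? Sharp Infill Limits for Resampling-Based Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

A Gaussian geostatistical model can be fitted to $n$ observations by maximizing the average log-likelihood of subsamples of size $m$. Liang et al. (2013) left open how $m$ must grow and how the subsamples should be drawn. This article answers both questions for the microergodic scale parameter of a Matérn-type field on $[0,1]^d$ with known smoothness $\nu$ and an unknown positive nugget. The range is known or, for $d\le3$, is fixed arbitrarily or estimated in a compact interval; the scale and nugget are optimized given the range. We prove a finite-sample lower bound on the tail of the estimation error. It holds for all sites and all resampling schemes that do not use the responses, and hence for all marginal composite likelihoods with nonnegative weights. The error cannot be of smaller order than $m^{-d/(4\nu+d)}+n^{-d/(4\nu+2d)}$, so no scheme with bounded $m$ is consistent. For evenly distributed sites, thinned cluster sampling attains this rate, whereas simple random and proportionally stratified sampling attain only $m^{-d/(4\nu+2d)}$. For such sites, some scheme is asymptotically equivalent to maximum likelihood if and only if $m/n^{(4\nu+d)/(4\nu+2d)}\to\infty$.

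KEY WORDS: Cluster sampling; Composite likelihood; Infill asymptotics; Microergodic parameter; Minibatch size.

## 1. INTRODUCTION

Suppose that a spatial process is measured with error at sites $s_1,\dots,s_n\in[0,1]^d$:

$$Y_i=\mu_\beta(s_i)+X(s_i)+\varepsilon_i,\qquad \varepsilon_i\overset{\rm iid}{\sim}N(0,\lambda). \tag{1}$$

Here $\mu_\beta=\sum_j\beta_j\mu_j$ is a regression mean, and $X$ is a centered stationary Gaussian field, independent of the errors, with spectral density $\kappa f_\eta$. The main example is the Matérn model, $f_\eta(\omega)=(\eta^2+|\omega|^2)^{-\nu-d/2}$. For $d\le3$, its range $1/\eta$ cannot be estimated consistently, but the microergodic parameter $\kappa$ can (Zhang 2004). Put

$$\alpha=\frac{d}{2\nu+d}.$$

The maximum likelihood estimator (MLE) of $\kappa$ converges at rate $n^{-\alpha/2}$. This was shown by Chen, Simpson, and Ying (2000) for the exponential model on the line, by Tang, Zhang, and Banerjee (2021) under eigenvalue assumptions, and by Castruccio (2026), with efficiency, for a broad class of models.

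Because the likelihood costs $O(n^3)$ operations, Liang et al. (2013) proposed resampling-based stochastic approximation. Each iteration uses the score of a random subsample of size $m$, and the target is a maximum mean log-likelihood estimator (MMLE). Their discussion raises two questions. How must $m$ grow with $n$ for the MMLE to be close to the MLE? Can a better scheme, such as stratified sampling, reduce the required $m$?

These questions reach beyond one algorithm. As the scheme varies, the mean log-likelihood runs through all marginal composite likelihoods (Varin, Reid, and Firth 2011). These include pairwise likelihoods, independent and paired blocks (Caragea and Smith 2007; Eidsvik et al. 2014; Stein 2014), and the objective of minibatch training of Gaussian processes.

Infill results are available for particular composite likelihoods. Chen et al. (2022) bound the error of training with uniform minibatches; for Matérn-type eigenvalue decay their parameter bound concerns only the nugget. Bachoc, Bevilacqua, and Velandia (2019) show that pairwise likelihood can be inconsistent for the noise-free exponential model on the line, because a fluctuation tied to the overall variance does not average out. That mechanism is one of the two behind our lower bound. Bachoc and Lagnoux (2020) find slow rates and non-Gaussian limits with a fixed number of neighbors on the line. We know of no earlier result that optimizes the mean log-likelihood over all schemes of a given size.

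This article carries out that optimization. The conditions, given in Section 2, include known $\nu$, a positive nugget, and a compact parameter set of product form in $(\kappa,\lambda,\eta)$. We show that, for all sites and every scheme of mean size $m$,

$$\Pr(\hat\kappa\ge\kappa_0+u)\ \ge\ \exp\big[-C\{1+u^2\min(n,m/u)^\alpha\}\big],\qquad 0<u\le u_0. \tag{2}$$

At precision $u$, the mean log-likelihood thus acts as though at most $m/u$ observations existed. Its error cannot be of smaller order than

$$r_{m,n}=\max\{m^{-\alpha/(2-\alpha)},\,n^{-\alpha/2}\}.$$

For evenly distributed sites and a regular spectral density, a thinned cluster scheme attains $r_{m,n}$. Under the same conditions, the MLE can be matched to first order exactly when $m/n^{1-\alpha/2}\to\infty$. Schemes that spread each subsample over the region do worse: averaging over all their subsamples gives the same rate as using one. Table 1 gives examples.

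*Table 1. Results for $\kappa$ under conditions (C1)–(C4)*

| Model | Rate, random or stratified sampling | Rate, best scheme | Size needed to match the MLE |
|---|---|---|---|
| $\nu=1/2,\ d=1$ | $m^{-1/4}$ | $m^{-1/3}+n^{-1/4}$ | $m\gg n^{3/4}$ |
| $\nu=1/2,\ d=2$ | $m^{-1/3}$ | $m^{-1/2}+n^{-1/3}$ | $m\gg n^{2/3}$ |
| $\nu=3/2,\ d=2$ | $m^{-1/5}$ | $m^{-1/4}+n^{-1/5}$ | $m\gg n^{4/5}$ |

Section 2 defines the estimators and the cluster scheme. Section 3 treats arbitrary schemes, and Section 4 establishes the optimal rate and the threshold. Section 5 discusses the scope of the results. Proofs are in the Appendix.

## 2. RESAMPLING SCHEMES AND THE MEAN LOG-LIKELIHOOD

Let $\theta=(\kappa,\lambda,\eta)$ range over $\Theta=[\kappa_-,\kappa_+]\times[\lambda_-,\lambda_+]\times\Xi$, where $\kappa_-,\lambda_->0$ and $\Xi$ is a compact box, possibly a point. Let $\beta$ range over a compact set. The true values $\theta_0,\beta_0$ lie in these sets, with $(\kappa_0,\lambda_0)$ interior to the rectangle. Write $f=f_{\eta_0}$, and let $\mathcal H$ be the Sobolev space of order $p=\nu+d/2$ on $\mathbb R^d$, with norm $\|\cdot\|$. The following conditions hold throughout.

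**(C1)** Each $f_\eta$ is even, and $f_\eta(\omega)\asymp(1+|\omega|)^{-2\nu-d}$ uniformly in $\eta$, with $\nu>0$ known. The finitely many covariates $\mu_j$ are restrictions of functions in $\mathcal H$.

**(C2)** $f_\eta(\omega)$ is smooth in $\eta$, and there is a bounded $\zeta\in L^2(\mathbb R^d)$ such that $|\partial_\eta^\gamma f_\eta|\le C_\gamma\zeta f_\eta$ for all $\gamma\ne0$.

Section 4 uses two more conditions.

**(C3)** $f$ is $d$ times continuously differentiable, and $|\partial_\omega^\gamma f(\omega)|\le C(1+|\omega|)^{-2\nu-d-|\gamma|}$ for $|\gamma|\le d$.

**(C4)** For some $C_0\ge1$, every cube in $[0,1]^d$ of side $h\ge h_n=C_0n^{-1/(2\nu+d)}$ contains between $nh^d/C_0$ and $C_0nh^d$ sites.

The Matérn family satisfies the spectral conditions in every dimension if the range is known. It also does so for $d\le3$ with $\Xi\subset(0,\infty)$, taking $\zeta=(1+|\omega|)^{-2}$. Condition (C4) holds for grids. By Chernoff's bound, it also holds almost surely, for large $n$, for independent sites with a density bounded away from zero and infinity.

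A *scheme* is a probability distribution $\pi$ on the nonempty subsets $S$ of $\{1,\dots,n\}$. It may depend on the sites, and even on $\theta_0$, but not on $Y$. Write $\langle\cdot\rangle$ for the average over $S\sim\pi$, and $m=\langle|S|\rangle$ for the mean size. With $\Sigma_S(\theta)$ the covariance matrix of $Y_S$, twice the mean log-likelihood is, up to a constant,

$$\ell(\theta,\beta)=-\big\langle\log\det\Sigma_S(\theta)+(Y-\mu_\beta)_S^T\Sigma_S(\theta)^{-1}(Y-\mu_\beta)_S\big\rangle .$$

Call $(\theta,\beta)$ *stationary* if, with $(\eta,\beta)$ held fixed, $\ell$ has nonpositive derivative in every feasible direction of $(\kappa,\lambda)$. An *MMLE* is any measurable stationary point $(\hat\theta,\hat\beta)$. This covers joint maximizers, local maximizers, roots of the score equations, and maximizers with fixed or plug-in values of $(\eta,\beta)$. Our results hold for every MMLE. A joint maximizer for the scheme $S=\{1,\dots,n\}$ gives the MLE $\hat\kappa_{\rm ML}$.

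For a size limit $m_n$, the following scheme will prove optimal.

**Algorithm 1. Thinned Cluster Resampling**

(i) Put $n'=\lfloor m_n^{2/(2-\alpha)}\rfloor$. If $n'\ge n$, retain all sites. Otherwise divide $[0,1]^d$ into congruent cubes of side $h\in[h_{n'},2h_{n'}]$ and retain $\lceil n'h^d/C_0\rceil$ sites from each.

(ii) Divide $[0,1]^d$ into the smallest number $J=j^d$ of congruent cubes such that none contains more than $m_n$ retained sites.

(iii) Draw one of the $J$ cubes uniformly, and let $S$ be its retained sites.

Positive constants $c,C,m_0$ depend only on the model, the parameter sets, the true values, and the conditions in force. They do not otherwise depend on $n$, the sites, or $\pi$.

## 3. INFILL ASYMPTOTICS UNDER AN ARBITRARY SCHEME

### 3.1 Expansion of the Mean Score

Fix a reference point $\theta_1=(\kappa_1,\lambda_0,\eta_0)$ with $\kappa_0\le\kappa_1<\kappa_+$. All bounds are uniform in $\kappa_1$. Define $\Phi_S:\mathbb C^S\to L^2(\mathbb R^d)$ by

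$$(\Phi_Sq)(\omega)=\{\kappa_1f(\omega)\}^{1/2}\sum_{i\in S}q_ie^{-\mathrm i\omega\cdot s_i}.$$

A bounded even real function $\psi$ acts on $L^2$ by multiplication. Put

$$K_S[\psi]=\Phi_S^*\psi\Phi_S,\quad K_S=K_S[1],\quad \Lambda_S=\lambda_0I,\quad \Sigma_S=K_S+\Lambda_S,\quad P_S=\Phi_S\Sigma_S^{-1}\Phi_S^*.$$

Then $\Sigma_S=\Sigma_S(\theta_1)$ and $0\le P_S\le I$. We omit $S$ when it is the full sample.

**Lemma 1.** For every $S$, every $0\le\psi\le1$, and every $L>0$:

(a) $\operatorname{tr}(P_S\psi)\le C\int\psi$.

(b) If the sites of $S$ lie in a cube of side $h\le1$, then $\operatorname{tr}(P_S\psi)\le C(1+h^d\int\psi)$.

(c) $\operatorname{tr}(P_S1_{|\omega|>L})\le C|S|L^{-2\nu}$, and $\operatorname{tr}P_S\le C|S|^\alpha$.

For families $U=(U_S)$ and $V=(V_S)$ of symmetric matrices, define

$$[U,V]_\theta=\langle\operatorname{tr}\{\Sigma_S(\theta)^{-1}U_S\Sigma_S(\theta)^{-1}V_S\}\rangle,\qquad |U|_\theta^2=[U,U]_\theta,$$

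omitting $\theta$ at $\theta_1$. To account for the unknown nugget, put

$$\rho=\frac{[K,\Lambda]}{[\Lambda,\Lambda]},\quad D_S=K_S-\rho\Lambda_S,\quad k=|D|^2,\quad A=\langle\Sigma_S^{-1}D_S\Sigma_S^{-1}\rangle,\quad v^2=2\operatorname{tr}\{(A\Sigma)^2\}.$$

The matrices averaged in $A$ are padded with zeros to order $n$. Thus $k$ measures the average information in one subsample, while $v$ is the standard deviation of the averaged score.

Use coordinates $(a,b,\eta)$ given by $\kappa=\kappa_1(1+a)$ and $\lambda=\lambda_0(1-\rho a+b)$, and put $B_S(\theta)=-\partial_a\Sigma_S(\theta)^{-1}$. Fix a smooth compactly supported $\chi_0$ equal to one on $[0,1]^d$. Let $\mathcal G\subset\mathcal H$ be the real span of $\chi_0$ and the covariates.

**Lemma 2.** Let $Y^\circ\sim N(0,\Sigma-K[\psi])$ with $0\le\psi\le1-\kappa_0/\kappa_1$. Put

$$\delta=\langle\operatorname{tr}(P_S\psi)\rangle,\qquad G=Y^{\circ T}AY^\circ-E(Y^{\circ T}AY^\circ).$$

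There is a random variable $Z\ge1$, with $EZ^2\le C$, for which the following holds. Suppose that $(\theta,\beta)$ is stationary and $Y-\mu_\beta=g+Y^\circ$ with $g\in\mathcal G$, where $\theta,\beta,g$ may depend on the data. Put $W=Z+\|g\|+\sqrt\delta$. Then

$$a^2k+b^2m\le CW^2, \tag{3}$$

$$\partial_a\ell(\theta,\beta)=G-a|D|_\theta^2+\langle g_S^TB_S(\theta)g_S\rangle+R. \tag{4}$$

Here $\big|a(|D|_\theta^2-k)\big|\le CW^2$, and for every $\epsilon>0$,

$$|R|\le C\{ZW+\delta+m^{(\alpha-1)/2}W^2\}+\epsilon v+C_\epsilon. \tag{5}$$

If also $\psi=0$, $g=0$, and $\eta=\eta_0$, then

$$|\partial_a\ell(\theta,\beta)-G|\le CZ|a|(1+k)+CZ^2m^{(\alpha-1)/2}. \tag{6}$$

### 3.2 A Lower Bound for All Schemes

**Theorem 1.** Assume (C1) and (C2), and let $u_0=(\kappa_+-\kappa_0)/2$. There is a constant $C$ such that (2) holds for all $n$, all sites, all schemes, all MMLEs, and all $0<u\le u_0$.

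**Corollary 1.** Under (C1) and (C2):

(a) $\Pr(\hat\kappa\ge\kappa_0+u_0r_{m,n})\ge c$.

(b) If $(\hat\kappa-\kappa_0)/\sigma_n\Rightarrow N(0,1)$ along a sequence of schemes, for some $0<\sigma_n\to0$, then $\sigma_nm^{\alpha/(2-\alpha)}\to\infty$.

*Remark 1.* The proof is a change of measure in the manner of Bahadur (1960), but it uses a law outside the model, and the same law misleads every scheme. We raise the spectral density from $\kappa_0f$ to $(\kappa_0+u)f$ only at frequencies below $L$. The missing high-frequency power lowers the mean score by $O(umL^{-2\nu})$. Adding a constant $\sqrt t$ to the field raises the score of every subsample by order $t$, at an entropy cost of order $t$ that is paid only once. The total cost is of order $u^2L^d+umL^{-2\nu}$, and optimizing $L$ gives (2).

*Remark 2.* For fixed $m$, Corollary 1 excludes consistency. Theorems 1 and 2 of Liang et al. (2013) therefore do not hold as stated. Their Lemma 1 takes spatial averages to converge to expectations. Under infill sampling such averages converge to integrals of the realized field, which are random (Lahiri 1996).

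### 3.3 Asymptotic Normality and the Standard Error

From here on, $k$ and $v$ are evaluated at $\theta_1=\theta_0$.

**Theorem 2.** Assume (C1) and (C2), and consider any sequence of sites and schemes.

(a) If $v\to\infty$, then $(k/v)(\hat\kappa/\kappa_0-1)\Rightarrow N(0,1)$.

(b) For $m\ge m_0$, we have $k>0$ and

$$\sqrt{2/k}\ \ge\ \frac vk\ \ge\ c\max\Big\{\frac1k,\Big(\frac km\Big)^{d/(4\nu)}\Big\}\ \ge\ c\,m^{-\alpha/(2-\alpha)}. \tag{7}$$

(c) Suppose that $m\to\infty$ and $(\hat\eta,\hat\beta)$ is held at a fixed value, which need not be the true one. Then $\Pr\{|\hat\kappa-\kappa_0|\le\epsilon_nm^{-\alpha/(2-\alpha)}\}\to0$ for every $\epsilon_n\to0$.

*Remark 3.* By (7), making each subsample as informative as possible is the wrong design criterion. When $k$ is large, all subsamples draw their information from the same low frequencies. When $k$ is small, the level of the field dominates their scores. The best order of $v/k$ requires $k\asymp m^{d/(4\nu+d)}$.

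## 4. THE OPTIMAL SCHEME AND SUBSAMPLE SIZE

### 4.1 Cluster Sampling

Partition $[0,1]^d$ into $J$ congruent cubes, and let $S_1,\dots,S_J$ be their sets of sites. *Cluster sampling* is the uniform distribution on these sets. Write $P_i=P_{S_i}$ and $N=n^\alpha$. The trace $\operatorname{tr}(P_iP_j)$ is the sum of squared canonical correlations between clusters $i$ and $j$.

**Lemma 3.** Assume (C1)–(C4) and $J=o(N)$. For large $n$:

(a) $cN/J\le\operatorname{tr}P_i^2\le\operatorname{tr}P_i\le CN/J$ for all $i$.

(b) $\mathcal E:=\sum_{i\ne j}\operatorname{tr}(P_iP_j)\le CJ^2+o(N)$.

**Theorem 3.** Assume (C1)–(C4). Cluster sampling with $J=o(N)$ gives

$$\hat\kappa-\kappa_0=O_P(N^{-1/2}+J/N).$$

If $J=o(\sqrt N)$, then $\hat\kappa-\hat\kappa_{\rm ML}=o_P(N^{-1/2})$ and $(\hat\kappa-\kappa_0)/\sigma_n\Rightarrow N(0,1)$, where $\sigma_n^2=2\kappa_0^2/\operatorname{tr}P^2\asymp n^{-\alpha}$.

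The variance $\sigma_n^2$ is the inverse Fisher information for $\kappa$ in the full sample when all other parameters are known.

### 4.2 The Sharp Threshold

**Theorem 4.** Assume (C1)–(C4), and let $m_n\to\infty$.

(a) Algorithm 1 gives $\hat\kappa-\kappa_0=O_P(r_{m_n,n})$. No sequence of schemes of mean size at most $m_n$ gives $\hat\kappa-\kappa_0=o_P(r_{m_n,n})$.

(b) The following statements are equivalent.

1. $m_n/n^{1-\alpha/2}\to\infty$.
2. Algorithm 1 gives $\hat\kappa-\hat\kappa_{\rm ML}=o_P(n^{-\alpha/2})$.
3. For some schemes of mean size at most $m_n$ and some $0<\sigma_n'=O(n^{-\alpha/2})$, an MMLE satisfies $(\hat\kappa-\kappa_0)/\sigma_n'\Rightarrow N(0,1)$.

*Remark 4.* At the critical size $m_n\asymp n^{1-\alpha/2}$, the rate of the MLE is attainable, but no scheme attains it with a normal limit.

**Corollary 2.** Assume (C1)–(C3). Suppose that all subsamples have size $m\to\infty$. Suppose also that, with $\pi$-probability bounded away from zero, $S$ satisfies (C4) with $m$ in place of $n$ and a fixed constant. Then $\hat\kappa$ is asymptotically normal with standard error of exact order $m^{-\alpha/2}$.

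*Remark 5.* For sites satisfying (C4), Corollary 2 covers simple random sampling and stratified random sampling with inclusion probabilities of order $m/n$. To see this, apply Chernoff's bound, which remains valid without replacement (Hoeffding 1963), to $O(m^\alpha)$ cells with expected counts of order $m^{1-\alpha}$. These schemes need $m\asymp n$ to reach the rate of the MLE.

## 5. DISCUSSION

Under (C1)–(C4), the best mean log-likelihood of subsample size $m$ is worth order $\min\{n,m^{(4\nu+2d)/(4\nu+d)}\}$ observations for estimating $\kappa$. Simple random and proportionally stratified sampling are worth order $m$. The size needed to match the MLE always exceeds $\sqrt n$, and its exponent approaches one as the field becomes smoother. These limits concern the estimator that stochastic approximation targets, so further iterations cannot remove them.

The lower bound uses the fact that $\kappa$ is optimized with $\eta$ held fixed in a compact set, and its constant depends on that set. When the range is estimated, the probability in Corollary 1(a) is bounded away from zero but may be small. When the range is fixed, Theorem 2(c) shows that the rate limit holds with probability tending to one. We have not treated an unrestricted range, or constraints on the sill in place of the range. Bachoc et al. (2019) show that this distinction matters for noise-free pairwise likelihood. We expect, but have not proved, that smaller subsamples suffice in those formulations when $\nu<1$.

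The results also do not cover unknown smoothness, a zero nugget, or conditional and restricted likelihoods. The last two can reduce the influence of the level of the field on each term, which is the effect that Theorem 1 exploits.

## APPENDIX

Matrix inequalities are in the positive semidefinite order, and $\|\cdot\|_F$ is the Hilbert–Schmidt norm. By (C1), the formula $g(s)=\int e^{\mathrm i\omega\cdot s}(\kappa_1f)^{1/2}\gamma\,d\omega$ defines an isomorphism $\gamma\mapsto g$ from $L^2$ onto $\mathcal H$, with $g_S=\Phi_S^*\gamma$. Hence

$$\Big|\sum_{i\in S}q_ig(s_i)\Big|\le C\|g\|\,\|\Phi_Sq\|_{L^2}. \tag{A.1}$$

For real $g$, this gives $g_Sg_S^T\le C\|g\|^2K_S$ and $g_S^T\Sigma_S^{-1}g_S\le C\|g\|^2$. We also use

$$\|\Sigma_S^{-1/2}\Phi_S^*\psi\Phi_{S'}\Sigma_{S'}^{-1/2}\|_F^2=\operatorname{tr}(P_S\psi P_{S'}\psi)\le\operatorname{tr}(P_S\psi^2). \tag{A.2}$$

### Proof of Lemma 1

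Parts (a) and (b) are space–frequency counts of the kind used by Landau (1967). The operator $P_S$ is at most the projection onto the range of $\Phi_S$. If $\Pi$ projects onto a subspace $\mathcal V$ of that range, then

$$\operatorname{tr}(\Pi\psi)=\int\psi(\omega)\sup\{|w(\omega)|^2:w\in\mathcal V,\ \|w\|_{L^2}\le1\}\,d\omega .$$

Apply (A.1) to $g(s)=\chi_0(s)e^{-\mathrm i\omega\cdot s}$, whose norm is at most $C(1+|\omega|)^p$. The supremum is then at most $C$, which proves (a).

For (b), let $\bar p=\lceil p\rceil$. Let $\mathcal V$ consist of the $\Phi_Sq$ for which $q$ annihilates polynomials of degree less than $\bar p$. Its codimension in the range is bounded, so its complement contributes at most $C$. Take a smooth cutoff at scale $h$ that equals one on the cube.

If $h|\omega|\ge1$, let $g$ be the cutoff times $e^{-\mathrm i\omega\cdot s}$. Its derivatives of order $j\le\bar p$ are $O(|\omega|^j)$. If $h|\omega|<1$, first subtract from the exponential its Taylor polynomial of degree $\bar p-1$ at the center of the cube. The derivatives are then $O\{(h|\omega|)^{\bar p}h^{-j}\}$. In both cases, interpolation between Sobolev orders $0$ and $\bar p$ gives $\|g\|\le Ch^{d/2}|\omega|^p$. By (A.1), the supremum over $\mathcal V$ is at most $Ch^d$.

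For (c), $P_S\le\Phi_S\Phi_S^*/\lambda_0$, so the first trace is at most $C|S|\int_{|\omega|>L}f$. Adding (a), with $L=|S|^{1/(2\nu+d)}$, gives the second bound. ∎

### Preliminary Bounds

The eigenvalues of $K_S$ have bounded mean. Convexity of $(1+x)^{-2}$ therefore gives $|\Lambda|^2\asymp m$. Also $[K,K]=\langle\operatorname{tr}P_S^2\rangle$ and $[K,\Lambda]=\langle\operatorname{tr}(P_S-P_S^2)\rangle$. By Lemma 1(c) and Jensen's inequality,

$$0\le\rho\le C\frac{\langle\operatorname{tr}P_S\rangle}{m}\le Cm^{\alpha-1},\qquad k=\langle\operatorname{tr}P_S^2\rangle-\rho\langle\operatorname{tr}(P_S-P_S^2)\rangle\le Cm^\alpha. \tag{A.3}$$

For a padded matrix $M_S$, the matrices $\Sigma^{1/2}M_S\Sigma^{1/2}$ and $\Sigma_S^{1/2}M_S\Sigma_S^{1/2}$ have the same nonzero singular values. The triangle inequality gives

$$\|\Sigma^{1/2}A\Sigma^{1/2}\|_{\rm op}\le C,\qquad v^2\le2k. \tag{A.4}$$

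Put $K_{\eta,S}=K_S[f_\eta/f]$ and $\Gamma_S=K_{\eta,S}-K_S$. Then

$$\Sigma_S(\theta)-\Sigma_S=aD_S+b\Lambda_S+(1+a)\Gamma_S,\qquad \partial_a\Sigma_S(\theta)=D_S+\Gamma_S.$$

The coordinates $a,b$ are bounded. By (C1), $c\Sigma_S\le\Sigma_S(\theta)\le C\Sigma_S$, so $|U|_\theta\asymp|U|$. The matrices $D_S,\Lambda_S,\Gamma_S$, and each derivative of $\Sigma_S(\theta)$, lie between $\pm C\Sigma_S$. By (C2), (A.2), and Lemma 1(a),

$$|\Gamma|\le C,\qquad |\partial_\eta^\gamma K_\eta|\le C_\gamma\quad(\gamma\ne0). \tag{A.5}$$

Write $\Delta^2=a^2k+b^2m$. Since $[D,\Lambda]=0$, we have $|aD+b\Lambda|\asymp\Delta$ and $|\Sigma(\theta)-\Sigma|\le C(1+\Delta)$. If $-C\Sigma_S\le V_S\le C\Sigma_S$ for all $S$, the resolvent identity and the Cauchy–Schwarz inequality give

$$\big|[U,V]_\theta-[U,V]\big|\le C|U|(1+\Delta). \tag{A.6}$$

Finally, $c\le\mathbf1^T\Sigma_S(\theta)^{-1}\mathbf1\le C$. The lower bound follows by retaining one site of $S$, and the upper bound from (A.1) with $g=\chi_0$. The same choice of $g$ gives $K_{\eta,S}\ge c\mathbf1\mathbf1^T$. With (A.3), we obtain

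$$\mathbf1^T\Sigma_S(\theta)^{-1}K_{\eta,S}\Sigma_S(\theta)^{-1}\mathbf1\ge c,\qquad\text{and}\qquad \mathbf1^TB_S(\theta)\mathbf1\ge c\ \text{ if }m\ge m_0. \tag{A.7}$$

### Proof of Lemma 2

Let $\Sigma_*=\Sigma-K[\psi]$. Write $\ell=\ell_0+\ell_1+\ell_2$, where

$$\begin{aligned}
\ell_0&=-\langle\log\det\Sigma_S(\theta)+\operatorname{tr}\{\Sigma_S(\theta)^{-1}\Sigma_S\}\rangle,\\
\ell_1&=-\langle\operatorname{tr}\{\Sigma_S(\theta)^{-1}(Y^\circ Y^{\circ T}-\Sigma_*)_S\}\rangle,\\
\ell_2&=-\langle g_S^T\Sigma_S(\theta)^{-1}(g_S+2Y_S^\circ)-\operatorname{tr}\{\Sigma_S(\theta)^{-1}K_S[\psi]\}\rangle.
\end{aligned}$$

*Step 1: uniform stochastic bounds.* A derivative of $\Sigma_S(\theta)^{-1}$ is a sum of products in which $\Sigma_S(\theta)^{-1}$ alternates with derivatives of $\Sigma_S(\theta)$. Since $\Sigma_*\le\Sigma$, the corresponding term in a derivative of $\ell_1$ has $L^2$ norm at most $C|U|$, where $U$ is any one of the differentiated factors. This follows from the variance formula for Gaussian quadratic forms and Minkowski's inequality.

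By (A.5), a derivative of $\ell_1$ therefore has $L^2$ norm at most $C(1+\sqrt k)$ if it involves $a$, at most $C\sqrt m$ if it involves $b$, and at most $C$ if it involves $\eta$. By (A.1), each derivative of $\langle g_S^T\Sigma_S(\theta)^{-1}Y_S^\circ\rangle$ has $L^2$ norm at most $C\|g\|$ for fixed $g$.

Apply the Sobolev embedding inequality on the fixed box $\Theta$, treating the linear term on a basis of $\mathcal G$. The change of coordinates and its inverse are uniformly bounded. We obtain $Z\ge1$, with $EZ^2\le C$, such that for all $\theta\in\Theta$ and $g\in\mathcal G$,

$$\begin{gathered}
|\partial_a\ell_1|+|\partial_a^2\ell_1|+|\partial_a\partial_b\ell_1|\le Z(1+\sqrt k),\qquad |\partial_b\ell_1|\le Z\sqrt m,\\
|\nabla_\eta\partial_a\ell_1|\le Z,\qquad |\nabla_{a,b}\langle g_S^T\Sigma_S(\theta)^{-1}Y_S^\circ\rangle|\le Z\|g\|.
\end{gathered}$$

Since $K_S[\psi]\ge0$, it follows that $|\nabla_{a,b}\ell_2|\le CW^2$ and

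$$\partial_a\ell_2=\langle g_S^TB_S(\theta)g_S\rangle+O(Z\|g\|+\delta). \tag{A.8}$$

*Step 2: localization.* The direction from $(a,b,\eta)$ toward $(0,0,\eta)$ is feasible, so stationarity gives $(a\partial_a+b\partial_b)\ell\ge0$. With $U=a(D+\Gamma)+b\Lambda$, the contribution of $\ell_0$ is $-[U,U+\Gamma]_\theta\le C-c\Delta^2$. The contributions of $\ell_1$ and $\ell_2$ are at most $CZ(1+\Delta)$ and $CW^2$. Hence $\Delta\le CW$, which is (3).

*Step 3: expansion.* We have

$$-\partial_a\ell_0=a|D|_\theta^2+b[D,\Lambda]_\theta+(1+a)[\Gamma,D]_\theta+[\Gamma,\Sigma(\theta)-\Sigma]_\theta. \tag{A.9}$$

By (A.6), $\big|a(|D|_\theta^2-k)\big|\le C\Delta(1+\Delta)\le CW^2$. By (A.6) and $[D,\Lambda]=0$, the second term in (A.9) is bounded by $C|b|\sqrt k(1+\Delta)\le Cm^{(\alpha-1)/2}W^2$. The last two terms sum to $(1+a)\operatorname{tr}(A\Gamma)+O(1+\Delta)$.

Now $\Gamma=K[f_\eta/f-1]$ and $|f_\eta/f-1|\le C\zeta$. Split this multiplier at $|\omega|=L_0$. For the low frequencies, use the operator bound in (A.4) and Lemma 1(a). For the high frequencies, use the Cauchy–Schwarz inequality, (A.2), and Lemma 1(a). For $L_0$ large enough, depending on $\epsilon$, this gives

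$$(1+a)|\operatorname{tr}(A\Gamma)|\le CL_0^d+Cv\Big(\int_{|\omega|>L_0}\zeta^2\Big)^{1/2}\le C_\epsilon+\epsilon v.$$

Since $\partial_a\ell_1(\theta_1)=G$ and $k\le Cm$, Step 1 gives

$$|\partial_a\ell_1(\theta)-G|\le Z\{(|a|+|b|)(1+\sqrt k)+|\eta-\eta_0|\}\le CZW. \tag{A.10}$$

Combining (A.8)–(A.10) proves (4) and (5).

If $\psi=0$, $g=0$, and $\eta=\eta_0$, then $\ell_2=0$ and $\Gamma=0$. Only the first two terms of (A.9) remain. Their bounds, the first inequality in (A.10), and $|b|\le CZ/\sqrt m$ give (6). ∎

### Proof of Theorem 1

Write $\Pr_0$ for the true law. For another law $\Pr_*$ and an event $\mathcal A$, the data-processing inequality gives

$$\Pr\nolimits_*(\mathcal A)\log\{1/\Pr\nolimits_0(\mathcal A)\}\le\mathrm{KL}(\Pr\nolimits_*\|\Pr\nolimits_0)+\log2. \tag{A.11}$$

Put $\kappa_1=\kappa_0+u$ and $x=u^2\min(n,m/u)^\alpha$, and note that $x\le Cm^\alpha$. It suffices to find $\Pr_*$ with divergence at most $C(1+x)$ and $\Pr_*(\hat\kappa\ge\kappa_1)\ge c$.

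*Case 1: $m\ge m_0$.* Let $L=(m/u)^{1/(2\nu+d)}$ if $m/u\le n$, and $L=\infty$ otherwise. Take $\psi=(u/\kappa_1)1_{|\omega|>L}$ and $t=C_1(1+x)$, with $C_1\ge1$ chosen below. With $Y^\circ$ as in Lemma 2, let $\Pr_*$ be the law of

$$Y=\mu_{\beta_0}+\sqrt t\,\mathbf1+Y^\circ.$$

Lemma 1(c) gives $\delta\le CumL^{-2\nu}\le Cx$. Moreover, $\Sigma_*-\Sigma(\theta_0)=(u/\kappa_1)K[1_{|\omega|\le L}]\ge0$. Use the Gaussian divergence formula, the inequality $y-\log(1+y)\le y^2/2$ for $y\ge0$, (A.1), (A.2), and Lemma 1. They give

$$\mathrm{KL}(\Pr\nolimits_*\|\Pr\nolimits_0)\le Ct+Cu^2\min(L^d,n^\alpha)\le CC_1(1+x).$$

The variable $G$ is a centered Gaussian quadratic form. Its standard deviation is at least $cv$, because $\Sigma_*\ge c\Sigma$. Such forms satisfy $EG^4\le15(EG^2)^2$, so Hölder's inequality gives $EG_+=E|G|/2\ge(EG^2/60)^{1/2}$. The Paley–Zygmund inequality for $G_+$ yields $\Pr_*(G\ge c_1v)\ge1/240$ for some $c_1>0$. Choose a constant $z$ with $\Pr_*(Z>z)\le1/480$. We work on the event $\{G\ge c_1v,\ Z\le z\}$, which has probability at least $1/480$.

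Apply Lemma 2 with $\epsilon=c_1$ and $g=\sqrt t\chi_0+\mu_{\beta_0}-\mu_{\hat\beta}$. If $C_1\ge z^2$, then $W\le C\sqrt t$. By (A.7) and (A.1), $\langle g_S^TB_S(\hat\theta)g_S\rangle\ge c_2t-C\sqrt t$. Therefore

$$\partial_a\ell(\hat\theta,\hat\beta)+\hat a|D|_{\hat\theta}^2\ \ge\ c_2t-C\{z\sqrt t+t/C_1+m^{(\alpha-1)/2}t+1\},$$

where $c_2$ and $C$ do not depend on $C_1$. Choose $C_1$ and $m_0$ so large that the right side is positive.

By (3) and (A.3), $|\hat\lambda/\lambda_0-1|\le C\sqrt{C_1}\,m^{(\alpha-1)/2}$. After enlarging $m_0$, $\hat\lambda$ is interior. Suppose that $\hat\kappa<\kappa_1$. Then $\hat a<0$, so $\partial_a\ell(\hat\theta,\hat\beta)>0$. Increasing $a$ is feasible, which contradicts stationarity. Thus $\hat\kappa\ge\kappa_1$ on the event.

*Case 2: $m<m_0$.* Take $Y=\mu_{\beta_0}+\sqrt t\mathbf1+Y^\circ$ with $Y^\circ\sim N(0,\Sigma(\theta_0))$. The matrix of the quadratic form in $\kappa\partial_\kappa\ell$ for subsample $S$ lies between $0$ and $\Sigma_S(\theta)^{-1}$. By the first part of (A.7), for all $(\theta,\beta)$,

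$$\kappa\partial_\kappa\ell\ge ct-C\{1+\langle Y_S^{\circ T}\Sigma_S(\theta_0)^{-1}Y_S^\circ\rangle\}-m.$$

The random average has expectation $m<m_0$. For a large constant $t$, the right side is positive with probability at least $1/2$, and then $\hat\kappa=\kappa_+$. The divergence is at most $Ct$. ∎

### Proof of Corollary 1

For (a), the exponent in (2) is bounded at $u=u_0r_{m,n}$.

If (b) fails, then $m^\alpha\sigma_n^{2-\alpha}$ is bounded along a subsequence. Take $u=y\sigma_n$ in (2) and pass to the limit. This gives $e^{-y^2/2}\ge\exp\{-C'(1+y^{2-\alpha})\}$ for some $C'$ and every $y>0$, which is false for large $y$. ∎

### Proof of Theorem 2

(a) Apply Lemma 2 with $\kappa_1=\kappa_0$, $\psi=0$, and $g=\mu_{\beta_0}-\mu_{\hat\beta}$, so that $W=O_P(1)$. If $k\to\infty$, then $m\to\infty$ by (A.3), and (3) shows that $(\hat\kappa,\hat\lambda)$ is consistent. Hence $\partial_a\ell=0$ with probability tending to one, and for every $\epsilon>0$,

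$$|k(\hat\kappa/\kappa_0-1)-G|\le\epsilon v+O_P(1). \tag{A.12}$$

If $v\to\infty$, then $k\to\infty$ by (A.4). The same display shows that $G$ is a weighted sum of independent centered $\chi_1^2$ variables with bounded weights. Its variance is $v^2$, so Lyapunov's theorem gives $G/v\Rightarrow N(0,1)$.

(b) The first inequality is (A.4). By (A.7) and (A.1),

$$c\le\mathbf1^TA\mathbf1\le v\,\mathbf1^T\Sigma^{-1}\mathbf1\le Cv.$$

Thus $v\ge c$ and $k\ge c$. Next, by $[D,\Lambda]=0$, (A.2), and Lemma 1,

$$k=[D,K]=\operatorname{tr}(AK[1_{|\omega|\le L}])+\big[D,K[1_{|\omega|>L}]\big]\le CvL^{d/2}+CmL^{-2\nu}.$$

Choosing $L$ so that the last term is $k/2$ gives $v/k\ge c(k/m)^{d/(4\nu)}$. The maximum in (7) is smallest at $k=m^{d/(4\nu+d)}=m^{\alpha/(2-\alpha)}$.

(c) At the same $(\kappa_0,\lambda_0)$, the laws with the true and the fixed values of $(\eta,\beta)$ have bounded divergence in both directions. This follows from (A.1) and from (A.5) for the full sample. By (A.11) the laws are mutually contiguous, so we may assume that the fixed values are true.

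On the event in question, $|\hat a|\le C\epsilon_nv/k$ by (7). Apart from a set of vanishing probability, $(\hat\kappa,\hat\lambda)$ is then interior, by (3) and (A.3). Since $v,k\ge c$, (6) gives

$$|G|/v\le CZ\epsilon_n+CZ^2m^{(\alpha-1)/2}=o_P(1).$$

Every polynomial $G\not\equiv0$ of degree at most two in Gaussian variables satisfies $\Pr\{|G|\le y(EG^2)^{1/2}\}\le C\sqrt y$, with $C$ absolute (Carbery and Wright 2001). The event therefore has vanishing probability. ∎

### Proof of Lemma 3

Let $T_S=\Phi_S\Phi_S^*$, so that $P_S=T_S(T_S+\lambda_0)^{-1}$. Inversion reverses order, so $P_S$ increases with $S$. For the same reason, if $S$ is the disjoint union of sets $S_l$, then

$$\operatorname{tr}P_S=\sum_l\operatorname{tr}\{T_{S_l}(T_S+\lambda_0)^{-1}\}\le\sum_l\operatorname{tr}P_{S_l}. \tag{A.13}$$

(a) Let $S$ be the set of sites in a cube of side $h\ge h_n$. Condition (C4) and Lemma 1(b) and (c), with $L=n^{1/(2\nu+d)}$, give

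$$\operatorname{tr}P_S\le CNh^d. \tag{A.14}$$

A cluster has side $h=J^{-1/d}\gg h_n$, so it contains at least $cNh^d$ disjoint cubes of side $2h_n$. In each, place a rescaled copy of a fixed smooth bump that equals one on the central cube of side $h_n$. Let $g$ be a combination of these bumps with coefficient vector $q$. Interpolation between integer Sobolev orders gives $\|g\|^2\le Ch_n^{-2\nu}|q|^2$, whereas

$$\sum_{i\in S}|g(s_i)|^2\ge cnh_n^d|q|^2\ge c\|g\|^2.$$

By the min–max principle, $T_S$ has at least $cNh^d$ eigenvalues exceeding $c$. Hence $\operatorname{tr}P_S^2\ge cNh^d$.

(b) Suppose that $S$ lies in a cube of side $h\le1$ and that $S'$ is at distance at least $r$ from $S$, where $0<r\le h$. We first show that

$$\operatorname{tr}(P_SP_{S'})\le C(h/r)^d. \tag{A.15}$$

Take a smooth even $0\le\chi\le1$, supported in the open unit ball and equal to one near zero. Write $\chi(s)=\int e^{\mathrm i\xi\cdot s}\vartheta(\xi)\,d\xi$. The Schwartz function $\vartheta$ has integral one, and all its higher moments vanish. Put

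$$\tilde f(\omega)=f(\omega)\{1-\chi(r\omega)\},\qquad \bar f(\omega)=\int\tilde f(\omega-\xi/r)\vartheta(\xi)\,d\xi.$$

The Fourier transform of $\bar f$ contains the factor $\chi(s/r)$, so it vanishes for $|s|\ge r$. Thus $\Phi_S^*\Phi_{S'}=\Phi_S^*\psi\Phi_{S'}$ with $\psi=1-\bar f/f$.

By (C3), the derivatives of $\tilde f$ of order $d$ are bounded by $C(r^{-1}+|\omega|)^{-2\nu-2d}$. For $0\le y\le1$,

$$r^{-1}+|\omega|\le(1+|\xi|)(r^{-1}+|\omega-y\xi/r|).$$

Taylor's formula and the vanishing moments give $|\bar f-\tilde f|\le Cr^{-d}(r^{-1}+|\omega|)^{-2\nu-2d}$. Also $|f-\tilde f|\le f1_{r|\omega|\le1}$. Hence $|\psi|\le C(1+r|\omega|)^{-d}$, and (A.15) follows from (A.2) and Lemma 1(b).

By (A.15), pairs of clusters that do not touch contribute at most $CJ^2$ to $\mathcal E$. There are at most $3^dJ$ other pairs $(i,j)$. Fix $\epsilon$ with $1/\epsilon$ an integer, and cut cluster $i$ into cells of side $\epsilon h$, which exceeds $h_n$ for large $n$. Let $S^\circ$ be its sites outside the $O(\epsilon^{1-d})$ boundary cells. By (A.13)–(A.15),

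$$\operatorname{tr}(P_iP_j)\le\operatorname{tr}(P_{S^\circ}P_j)+\operatorname{tr}(P_i-P_{S^\circ})\le C\epsilon^{-d}+C\epsilon N/J.$$

Thus $\mathcal E\le C(J^2+\epsilon^{-d}J+\epsilon N)$. Since $J=o(N)$ and $\epsilon$ can be arbitrarily small, (b) follows. ∎

### Proof of Theorem 3

Use the subscript $i$ for $S_i$, and let $Y^\circ=Y-\mu_{\beta_0}$. Let $U_i$ and $V_i$ be the centered quadratic forms in $Y_i^\circ$ with matrices $\Sigma_i^{-1}K_i\Sigma_i^{-1}$ and $\lambda_0\Sigma_i^{-2}$. Put $F=\sum_i\operatorname{tr}P_i^2$, which is of order $N$. By (A.3) and Lemma 3(a),

$$\rho\le CN/n,\qquad Jk=F+o(N),\qquad JG=\sum_iU_i-\rho\sum_iV_i.$$

We have $\operatorname{var}U_i=2\operatorname{tr}P_i^2$ and $\operatorname{var}V_i\le2|S_i|$. For $i\ne j$,

$$\operatorname{cov}(U_i,U_j)=2\operatorname{tr}(P_i^2P_j^2),\qquad \operatorname{cov}(V_i,V_j)=2\operatorname{tr}\{(P_i-P_i^2)(P_j-P_j^2)\}.$$

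Both are at most $2\operatorname{tr}(P_iP_j)$. Hence $\operatorname{var}(\sum U_i)\le2(F+\mathcal E)$ and $\operatorname{var}(\rho\sum V_i)=o(N+\mathcal E)$. By Lemma 3(b), $Jv\le C(\sqrt N+J)$. Since $k\asymp N/J\to\infty$, (A.12) gives the first assertion.

Now let $J=o(\sqrt N)$, so that $\mathcal E=o(N)$. Let $U$ be the analogue of $U_i$ for the full sample. Applying (A.12) with $J$ clusters and with one cluster gives

$$\frac{\hat\kappa}{\kappa_0}-1=\frac{\sum_iU_i}{F}+o_P(N^{-1/2}),\qquad \frac{\hat\kappa_{\rm ML}}{\kappa_0}-1=\frac U{\operatorname{tr}P^2}+o_P(N^{-1/2}). \tag{A.16}$$

To compare these, put $M=\Phi\{\Sigma^{-1}-\operatorname{diag}(\Sigma_1^{-1},\dots,\Sigma_J^{-1})\}$. Then $M\Phi^*=P-\sum_iP_i$. Using $\Phi^*\Phi\le\Sigma$, expanding, and applying (A.13), we get

$$\Big\|P-\sum_iP_i\Big\|_F^2\le\operatorname{tr}(M\Sigma M^*)=\operatorname{tr}P-\sum_i\operatorname{tr}P_i+\mathcal E\le\mathcal E.$$

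Since $\|\sum_iP_i\|_F^2=F+\mathcal E$, it follows that $\operatorname{tr}P^2=F+o(N)$. Direct calculation gives $\operatorname{cov}(U,U_i)=2\operatorname{tr}P_i^2$, and so

$$\operatorname{var}\Big(U-\sum_iU_i\Big)\le2(\operatorname{tr}P^2-F+\mathcal E)=o(N).$$

By (A.16), $\hat\kappa-\hat\kappa_{\rm ML}=o_P(N^{-1/2})$. For the full sample, $v^2=2k$ and $k\sim\operatorname{tr}P^2\asymp N$. Theorem 2(a) gives the stated normal limit for $\hat\kappa_{\rm ML}$, and hence for $\hat\kappa$. ∎

### Proof of Theorem 4

(a) The negative statement is Corollary 1(a), because $r_{m,n}$ is nonincreasing in $m$.

For the positive statement, put $\tilde n=\min(n,n')$. Thinning is possible by (C4). When it occurs, each cell retains the same number of sites, and this number tends to infinity. The retained sites therefore number $\asymp\tilde n$ and satisfy (C4) with another constant. That condition gives

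$$J\le C(1+\tilde n/m_n)\le C\tilde n^{\alpha/2}.$$

Theorem 3, applied to the retained sites, gives an error of order $O_P(\tilde n^{-\alpha/2})=O_P(r_{m_n,n})$.

(b) Under statement 1, there is eventually no thinning and $J\le C(1+n/m_n)=o(n^{\alpha/2})$. Theorem 3 gives statement 2. Statement 2 implies statement 3 by the normal limit of the MLE. Under statement 3, Corollary 1(b) gives $n^{-\alpha/2}m_n^{\alpha/(2-\alpha)}\to\infty$, which is statement 1. ∎

### Proof of Corollary 2

Apply Lemma 3(a), with one cluster, to each subsample satisfying (C4). With (A.3), this gives $cm^\alpha-Cm^{2\alpha-1}\le k\le Cm^\alpha$, so $k\asymp m^\alpha$. Since $(1-\alpha)d/(4\nu)=\alpha/2$, (7) gives $v/k\asymp m^{-\alpha/2}$. Thus $v\to\infty$, and Theorem 2(a) applies. ∎
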